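# Limits of sequential importance sampling for the maximum of infinite horizon Gaussian processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study importance sampling for the probability that a discrete time Gaussian process, with variance $k^{2H}$ at time $k$ and negative linear drift, ever exceeds a level $b$. The Target Bridge Sampler of Blanchet and Li has relative variance polynomial in $b$ under any correlation. We show that this guarantee cannot be recovered by generating the path one step at a time from simple proposals, even if they depend on the entire past. Fix $K$. If each proposal is a mixture of $K$ unimodal densities, the best relative variance, in the worst case over correlations, is $b^{(H(1-H)+o(1))\log_{K+1}b}$. If each is a mixture of $K$ exponential tilts, the worst case exponent is that of crude Monte Carlo. For $H<1/2$, both classes have superpolynomial relative variance, along a sequence of levels, for a stationary input whose spectral density is arbitrarily close to that of fractional Gaussian noise. For fractional Gaussian noise itself with $H\le1/3$, the best sampler that applies one history-dependent tilt per step has relative variance $\exp(b^{2-4H+o(1)})$.

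## 1 Introduction

Rare events in light-tailed systems are usually simulated forward in time, with an exponential tilt at each step. For the maximum of a Gaussian process, Blanchet and Li (2010) took another route. Their Target Bridge Sampler (TBS) first chooses a point above the barrier and then fills in the path. They motivate this by the difficulty of steering a dependent process through successive mean shifts, and they show that the two approaches coincide for Brownian motion. This leaves open whether a better steering rule could match or improve on TBS. We prove that in general none can, and we determine the size of the loss.

**Problem setup.** Fix $H\in(0,1)$. Let $(X_k:k\ge1)$ be a centered Gaussian process with nonsingular finite dimensional distributions and variances $\sigma_k^2$. We take $\sigma_k=k^H$, except in Section 4, where $\sigma_k\le k^H$. Put
$$T=\inf\{k:X_k>b+k\},\qquad \alpha(b)=\mathbb P(T<\infty).$$
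Write $X_k=\sum_{j\le k}\ell_{kj}Z_j$, where $\ell_{kk}>0$ and the innovations $Z_j$ are independent with the standard Gaussian density $\phi$.

A *sequential sampler* $\mathbb Q$ draws $Z_k$ from a density $q_k$, which may depend on $b$, on the covariance, and measurably on $Z_1,\dots,Z_{k-1}$. Its estimator and relative moments are
$$L=I(T<\infty)\prod_{k\le T}\frac{\phi(Z_k)}{q_k(Z_k)},\qquad V_s=\frac{\mathbb E^{\mathbb Q}L^s}{\alpha(b)^s},\qquad V=V_2 .$$
We consider only unbiased samplers. We do not charge for the work per step or the length of a run.

Any change of measure with densities can be written in this form, TBS included. What matters is the shape of the proposals.

- In a *$K$-tilt sampler*, each $q_k$ is a mixture of at most $K$ densities $\phi(\cdot-\vartheta)$.
- In a *$K$-mode sampler*, each $q_k$ is a mixture of at most $K$ unimodal densities. Unimodal means nondecreasing up to some point and nonincreasing after it.

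Both the weights and the components may depend on the past. The second class contains the first, and it also allows changes of variance, truncations and heavy tails.

**Asymptotics.** We need only elementary estimates. The function $g(t)=(b+t)/t^H$ has its minimum $u\asymp b^{1-H}$ at $t_*=Hb/(1-H)$. Since $g(bx)^2=b^{2-2H}(1+x)^2/x^{2H}$ and the minimum is nondegenerate,
$$g(t)^2-u^2\asymp (t-t_*)^2/b^{2H}\quad\text{on }\{g\le3u\}.\tag{1}$$
Consequently, for $1\le p\le u/2$,
$$S_p:=\sum_{k\ge1}e^{-u(g(k)-u)/p}=O(b^H\sqrt p).\tag{2}$$
Indeed, $u(g-u)\ge(g^2-u^2)/4$ when $g\le3u$, and otherwise $u(g(k)-u)/p\ge g(k)\ge k^{1-H}$. The Gaussian tail satisfies $\bar\Phi(g)\le\bar\Phi(u)e^{-u(g-u)}$, so
$$c\,\bar\Phi(u)\le\alpha(b)\le\sum_k\bar\Phi(g(k))=O\big(b^H\bar\Phi(u)\big).\tag{3}$$
The upper bound needs only $\sigma_k\le k^H$.

**Simulation.** The TBS estimator is bounded by the sum in (3). It therefore has $V_s=O(b^{H(s-1)})$ for every $s>1$ and every correlation. Crude Monte Carlo has $V=1/\alpha(b)$.

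For a Gaussian random walk a constant tilt is efficient (Siegmund (1976)). Fixed changes of measure can fail in other problems; see Glasserman and Wang (1997), Bassamboo, Juneja and Zeevi (2007), and, for Gaussian queues, Dieker and Mandjes (2006). One remedy mixes over all dominating paths (Sadowsky and Bucklew (1990)), which here means a number of components that grows with $b$. Another lets a tilt, or a finite mixture of tilts, depend on the current state (Dupuis and Wang (2004, 2007)). Sequential truncated Gaussian proposals are used for Gaussian probabilities of polyhedra (Botev (2017)).

The negative results just cited do not cover state dependence. We know of no earlier lower bound for this overflow problem that does. The "sequential twist" of Dieker and Mandjes proceeds source by source rather than in time, and is not our subject.

**Contributions.** Let $K$ be fixed and let $b\to\infty$.

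i) In the worst case over correlations, the best $K$-mode sampler has
$$\log V\sim\frac{H(1-H)}{\log(K+1)}\log^2b$$
(Theorem 1). One explicit process attains the lower bound. For that process, $\exp(c\log^2b)$ replications are needed even for accuracy in probability (Theorem 2).

ii) For each $\varepsilon>0$, there is a process on which every $K$-tilt sampler has $V\ge\alpha(b)^{-1+\varepsilon}$ (Proposition 1).

iii) For $H<1/2$, an arbitrarily small stationary perturbation of fractional Gaussian noise rules out polynomial efficiency for both classes and all $K$. These bounds hold along sequences of levels (Theorem 3).

iv) For fractional Gaussian noise with $H\le1/3$, the best 1-tilt sampler has $\log V=b^{2-4H+o(1)}$. For every $H<1/2$, the lower bound holds for all moments above an explicit order (Theorem 4).

Viewing the second moment as a game against the path is due to Dupuis and Wang. Our trees adapt the mistake trees of Littlestone (1988), whose $(K+1)$-ary form appears in Moran et al. (2023). Our upper bounds use the aggregating scheme of Vovk (1990), with one-step inequalities (Lemmas 2 and 4) that keep the proposals in the required class.

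**Outline, notation and organization.** We write $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. Positive constants $c,C$ may depend on the fixed parameters but not on $b$ or the sampler, and $\asymp$ means equality up to such constants. Bounds are asserted for large $b$. Section 2 gives the basic strategy. Section 3 treats arbitrary correlation, Section 4 stationary input, and Section 5 fractional Gaussian noise.

## 2 Basic Strategy of the Lower Bounds

**Conditioning.** Set $q_k=\phi$ for $k>T$. This changes neither $L$ nor the class of the sampler. Let $\Lambda_m=\prod_{k\le m}\phi(Z_k)/q_k(Z_k)$ and $h_m=\mathbb P(T<\infty\mid\mathcal F_m)$. Unbiasedness gives $\mathbb E^{\mathbb Q}(L\mid\mathcal F_m)=\Lambda_mh_m$, and $\mathbb E^{\mathbb Q}(L;E)=\mathbb P(E,T<\infty)$ for $E\in\mathcal F_m$. By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E^{\mathbb Q}L^s\ge\mathbb E^{\mathbb Q}(\Lambda_mh_m)^s\quad(s\ge1),\qquad \mathbb E^{\mathbb Q}L^2\ge\frac{\mathbb P(E,T<\infty)^2}{\mathbb Q(E)}.\tag{4}$$

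**Branching.** The most likely innovations leading to overflow at time $\tau$ are
$$a_j^\tau=(b+\tau)\ell_{\tau j}/\sigma_\tau^2,$$
with $a^\tau_j=0$ for $j>\tau$. Overflow at $\tau$ is the event $\langle a^\tau,Z\rangle>|a^\tau|^2$, and $|a^\tau|=(b+\tau)/\sigma_\tau$. By (1), about $b^H$ overflow times are comparably likely. If their paths form a tree, an opponent can follow, at each fork, the branch that the sampler has neglected.

**Lemma 1.** *Assume $\sigma_k\le k^H$ and fix $C_0,\eta>0$. Take a finite rooted tree with all leaves at depth $m$. Give each vertex $\nu$ other than the root a center $c_\nu$ and a number $\kappa_\nu>0$, and let $J_\nu=[c_\nu-\frac12,c_\nu+\frac12]$. Suppose that:*

*(a) For every branch $\nu_1,\dots,\nu_m$ there is a time $\tau$ with*
$$|a^\tau|^2\le u^2+C_0,\qquad\sum_{j>m}(a_j^\tau)^2\ge\eta|a^\tau|^2,\qquad|a_j^\tau-c_{\nu_j}|\le\tfrac12\quad(j\le m).$$

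*(b) For every internal vertex and every density $q$ available to the sampler, some child $\nu$ has $\int_{J_\nu}q\le\kappa_\nu$.*

*Then, with $C$ depending only on $H,C_0,\eta$,*
$$\log V\ge\min_{\text{branches}}\sum_{j\le m}\log(1/\kappa_{\nu_j})-C(m+\log b).$$

*Proof.* Start at the root. At step $j$, given $z_1,\dots,z_{j-1}$, move to the first child $\nu_j$ that satisfies (b) for $q_j$. Let $E\subset\mathbb R^m$ consist of the $z$ with $z_j\in J_{\nu_j}$ for all $j$. By Fubini's theorem $E$ has volume one. Backward induction on the tree gives $\mathbb Q(E)\le\max_{\text{branches}}\prod_j\kappa_{\nu_j}$.

Fix $z\in E$ and let $a=a^\tau$ belong to its branch. Put
$$R=\sum_{j>m}a_j^2,\qquad d=\sum_{j\le m}a_j(z_j-a_j),\qquad y=(R-d)/\sqrt R .$$
Then $h_m(z)\ge\bar\Phi(y)\ge\phi(y)/(1+|y|)$. Also
$$|z|^2+y^2=|a|^2+\sum_{j\le m}(z_j-a_j)^2+\frac{d^2}{R}\le u^2+C_0+m+\frac m\eta .$$
Integrating over $E$ gives $\mathbb P(E,T<\infty)\ge\exp(-u^2/2-C(m+\log b))$. Now use (4) and the upper bound in (3). □

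Suppose that a vertex has $K+1$ children whose centers are at least $D>1$ apart. Given $K$ modes, some center is at distance at least $D/2$ from all of them. A unimodal density is at most $1/r$ at distance $r$ from its mode. Thus (b) holds with
$$\kappa=\frac2{D-1}\ \text{ for $K$-mode samplers},\qquad\kappa=e^{-(D-1)^2/8}\ \text{ for $K$-tilt samplers}.\tag{5}$$

**Main result of the section.** Against tilts, the opponent does better by placing the children at different scales.

**Proposition 1.** *For every $K$ and $\varepsilon>0$, there is a process with $\sigma_k=k^H$ on which every $K$-tilt sampler has $V\ge\alpha(b)^{-1+\varepsilon}$ for all large $b$.*

*Proof.* Take $\eta\in(0,1/4)$ and $r_i=\eta(\eta/2)^i$ for $0\le i\le K$. Build a labeled tree of depth $m=\lceil r_K^{-2}\rceil$ as follows. If the squared labels on the path to a vertex sum to less than $1-2\eta$, give it children labeled $r_0,\dots,r_K$. Otherwise give it one child labeled $0$. The label vector $x$ of each branch then has $1-2\eta\le|x|^2\le1-\eta$.

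Set $X_k=k^HZ_k$ for $k\le m$. For $k>m$, let $x$ cycle through the label vectors and set
$$X_k=k^H\Big(\sum_{j\le m}x_jZ_j+\sqrt{1-|x|^2}\,Z_k\Big).$$
Take each center to be $u$ times the label. Every $x$ occurs at a time $\tau=t_*+O(1)$, and $a_j^\tau=g(\tau)x_j$ for $j\le m$. So (a) follows from (1).

The $K+1$ intervals $(\eta ur_i,2ur_i)$ are disjoint, so one of them contains none of the $K$ means. All the means are then at distance at least $(1-\eta)ur_i$ from $ur_i$. Hence (b) holds with $\log(1/\kappa)=((1-\eta)ur_i-\frac12)^2/2$ at label $r_i$, and with $\kappa=1$ at label $0$. Lemma 1 gives
$$\log V\ge(1-\eta)^2(1-2\eta)u^2/2-O(u).$$
Since $\log(1/\alpha(b))\sim u^2/2$, it suffices to take $\eta$ small. □

## 3 Arbitrary Correlation and Unimodal Proposals

A unimodal proposal can cover a neglected branch with a long flat tail. This reduces the loss at one fork to a power of $b$, but there can be logarithmically many forks.

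Let $\omega_j(k)$ be the $j$th digit of $k$ in base $K+1$, starting from the least significant. Define the *digit process* by
$$X_k=k^H\Big(\sum_{j<k}\frac{\omega_j(k)}{2Kj}Z_j+\beta_kZ_k\Big),$$
where $\beta_k>0$ makes the variance $k^{2H}$. Note that $\beta_k^2\ge1-\pi^2/24>1/2$. Put $\gamma=H(1-H)/\log(K+1)$.

**Theorem 1.** *Fix $H\in(0,1)$ and $K\ge1$.*

*(a) On the digit process, every $K$-mode sampler has $\log V\ge(\gamma-o(1))\log^2b$.*

*(b) Every process with $\sigma_k=k^H$ has a $K$-mode sampler with $\log V\le(\gamma+o(1))\log^2b$, uniformly in the correlation.*

A large variance need not force a large sample size; see Chatterjee and Diaconis (2018) and Bai et al. (2021). For the digit process it does.

**Theorem 2.** *Fix $\varepsilon>0$. On the digit process, let $\bar L$ be the average of $n$ independent replications of a $K$-mode sampler. If $\log n\le(\gamma/(K+1)-\varepsilon)\log^2b$, then $\bar L/\alpha(b)\to0$ in probability.*

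The sampler for Theorem 1(b) rests on the following lemma, which we prove after stating the algorithm.

**Lemma 2.** *Fix $K$ and $\delta>0$. Let $B$ be sufficiently large and $p=(1+\delta)\log_{K+1}B$. For every probability measure $\mu$ on $[-B,B]$, there is a mixture $q$ of at most $K$ unimodal densities such that*
$$q(z)\ge\Big(\int\phi(z-a)^{1/p}\mu(da)\Big)^p\quad\text{for all }z.$$

**Algorithm 1**

1. Set $B=u$ and take $p$ as in Lemma 2. For $\tau\ge1$, set $x^\tau=ua^\tau/|a^\tau|$ and give $\tau$ the weight $w(\tau)=e^{-u(g(\tau)-u)/p}/S_p$.
2. At step $k$, let $\mu_k$ be the law of $x_k^\tau$ under the normalized current weights. Draw $Z_k$ from the density $q_k$ that Lemma 2 assigns to $\mu_k$.
3. Multiply the weight of each $\tau$ by $\phi(Z_k-x_k^\tau)^{1/p}$. Unless $X_k>b+k$, go on to step $k+1$.

*Proof of Lemma 2.* Let
$$F(z)=\int e^{-(z-a)^2/(2p)}\mu(da),\qquad\chi(z)=e^{-(|z|-B)_+^2/(2p)}.$$
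Then $F\le\chi\le1$ and $\int\chi\le3B$. It suffices to bound $F^p$ by a sum of at most $K$ unimodal functions with total integral at most $\sqrt{2\pi}$. Put $\varepsilon_1=1/(1000K)$.

*Case 1: for some $c$, the interval $|a-c|<\sqrt p/8$ has mass greater than $1-\varepsilon_1$.* Write $\mu=(1-\varepsilon)\mu_1+\varepsilon\mu_2$, where $\mu_1$ is carried by $|a-c|\le\sqrt p$ and $\mu_2$ by the complement. Then $\varepsilon\le\varepsilon_1$. Define $F_1,F_2$ from $\mu_1,\mu_2$, and let $G=(1-\varepsilon/6)F_1$.

The second derivative of $\log F_1$ is $-1/p$ plus $p^{-2}$ times the variance of a law on $|a-c|\le\sqrt p$. Hence $F_1$ is log-concave, with a mode in $[-B,B]$. By Jensen's inequality, $\int F_1^p\le\sqrt{2\pi}$.

For $|z-c|\le\sqrt p/4$ we have
$$F_1\ge(1-\varepsilon_1)e^{-9/128}>0.92,\qquad F_2\le e^{-9/32}<0.76 .$$
So $F_2\le\frac56F_1$ and $F\le G$ there. Elsewhere $F\le G+\varepsilon\chi$, and $F_1+\varepsilon_1\le e^{-1/128}+2\varepsilon_1<0.995$. The mean value theorem now gives, for all $z$,
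$$F^p\le G^p+p\varepsilon\chi\min(F_1+\varepsilon_1,0.995)^{p-1}.$$
The right side is unimodal about the mode of $F_1$. Since $F_1\le\varepsilon_1$ outside an interval of length $O(\sqrt p)$, its integral is at most
$$\sqrt{2\pi}\,(1-\varepsilon/6)+p\varepsilon\big[O(\sqrt p)\,0.995^{p-1}+3B(2\varepsilon_1)^{p-1}\big].$$
The bracket is $o(1/p)$, because $B\le(K+1)^p$. So the integral is at most $\sqrt{2\pi}$.

*Case 2: there is no such $c$.* Then $F\le\beta:=1-\varepsilon_1(1-e^{-1/128})<1$. Choose constants $\lambda$ and $r$ with
$$\frac{1+Ke^{-r^2/2}}{K+1}\le\lambda<(K+1)^{-1/(1+\delta)}.$$
If $z_0,\dots,z_K$ are pairwise more than $2r\sqrt p$ apart, each $a$ is within $r\sqrt p$ of at most one of them. Hence $\sum_iF(z_i)\le(K+1)\lambda$. It follows that $\{F>\lambda\}$ is covered by at most $K$ closed intervals $I_i$ of radius $2r\sqrt p$, centered in that set. Each of them meets $[-B,B]$, since $\lambda\ge e^{-r^2/2}$. We have
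$$F^p\le\lambda^{p-1}\chi+\beta^p\sum_i\mathbf 1_{I_i}.$$
The first term is unimodal, and it stays so when one term of the sum is added to it. The total integral is at most $3B\lambda^{p-1}+4Kr\sqrt p\,\beta^p$, which tends to zero.

In both cases the centers can be chosen from a fixed enumeration of the rationals. This makes $q$ measurable in $\mu$. □

*Proof of Theorem 1.* (a) Let $m=\lfloor\log_{K+1}b^H\rfloor$. The $(K+1)^m$ integers following $t_*$ realize every string $(\omega_1,\dots,\omega_m)$. By (1), they have $g(\tau)^2=u^2+O(1)$, and so $g(\tau)-u=O(1/u)$. Moreover, $a_j^\tau=g(\tau)\omega_j/(2Kj)$ for $j\le m$.

Apply Lemma 1 to the full $(K+1)$-ary tree with centers $u\omega_j/(2Kj)$. Take $\eta=1/2$, and $D=u/(2Km)$ in (5). This gives
$$\log V\ge m\log\frac{D-1}2-O(\log b)=(\gamma-o(1))\log^2b .$$

(b) The densities in Algorithm 1 are positive, so the sampler is unbiased. The normalizing constants of the weights telescope:
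$$\prod_{k\le n}\int\phi(Z_k-a)^{1/p}\mu_k(da)=\sum_\tau w(\tau)\prod_{k\le n}\phi(Z_k-x_k^\tau)^{1/p}.\tag{6}$$
On $\{T=\tau\}$, take $n=\tau$ and keep only the term $\tau$. On this event $\langle x^\tau,Z\rangle>ug(\tau)$, so Lemma 2 gives
$$L\le w(\tau)^{-p}e^{-ug(\tau)+u^2/2}=S_p^p\,e^{-u^2/2}.$$
Therefore $V\le S_p^pe^{-u^2/2}/\alpha(b)$. By (2) and (3), $\log V\le(1+\delta+o(1))\gamma\log^2b$. Finally, let $\delta$ tend to zero sufficiently slowly. □

*Proof of Theorem 2.* Let $m$ be the largest integer with $(K+1)^m\le b^H/\log^2b$. Let $J_{j,i}$ be the interval of radius $\log b$ about $ui/(2Kj)$. As in (5), for each $j\le m$ there is an index $i_j=i_j(Z_1,\dots,Z_{j-1})\in\{0,\dots,K\}$ for which $J_{j,i_j}$ has $q_j$-mass at most $\kappa=u^{-1+o(1)}$.

Fix a small $\eta>0$. Let $E$ be the event that $Z_j\in J_{j,i_j}$ for at least $(1-\eta)m/(K+1)$ values of $j\le m$. A union bound gives
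$$\mathbb Q(E)\le2^m\kappa^{(1-\eta)m/(K+1)},$$
so $n\mathbb Q(E)\to0$. Thus, with probability tending to one, no replication falls in $E$. By Markov's inequality, it remains to show that $\mathbb E^{\mathbb Q}(L;E^c)=\mathbb P(E^c,T<\infty)=o(\alpha(b))$.

Cover the times $|\tau-t_*|\le b^H\log b$ by disjoint blocks of $(K+1)^m$ consecutive integers. The estimates leading to (3) show that overflow at other times has probability $o(\alpha(b))$. For two distinct covered times the correlation is at most $1/2$, so overflow at both has probability at most $e^{-2u^2/3}$. Bonferroni's inequality gives
$$\sum_{\tau\text{ covered}}\bar\Phi(g(\tau))\le(1+o(1))\alpha(b).\tag{7}$$

Fix a block and let $g_0$ be the minimum of $g$ on it. There $(g^2)'=O(b^{-H}\log b)$, so $\bar\Phi(g_0)\le2\bar\Phi(g(\tau))$ throughout the block. Choose $\tau$ uniformly in the block, and draw $Z$ conditionally on $Y:=X_\tau/\tau^H>g_0$.

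The first $m$ digits of $\tau$ are independent and uniform. Given $\tau$, the law of $(Z_1,\dots,Z_{j-1})$ depends only on its first $j-1$ digits. So $\omega_j$ is uniform given the earlier digits and innovations. The number of $j\le m$ with $\omega_j=i_j$ is therefore binomial with parameters $m$ and $1/(K+1)$.

Also, $Y=u+o(1)$ in probability, and $Z_j-\omega_jY/(2Kj)$ is, given $\tau$, centered Gaussian with variance at most one. Hence $Z_j\in J_{j,\omega_j}$ for all $j\le m$, with probability tending to one. In this experiment $E^c$ thus has probability $o(1)$, uniformly over blocks. It follows that
$$\sum_{\tau\in\text{block}}\mathbb P(E^c,X_\tau>b+\tau)=o\Big(\sum_{\tau\in\text{block}}\bar\Phi(g(\tau))\Big).$$
Sum over the blocks and use (7). □

## 4 Stationary Input

The digit process does not have stationary increments. When $H<1/2$, a similar tree can be hidden in the variance function of a process that does.

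Fractional Gaussian noise is the stationary sequence $\xi_k=X_k-X_{k-1}$, with $X_0=0$, whose partial sums have variance $k^{2H}$. For $H<1/2$ its covariance at lag $n\ge1$ is $-\rho_n$, where
$$\rho_n=n^{2H}-\frac{(n+1)^{2H}+(n-1)^{2H}}2>0,\qquad\sum_{n\ge1}\rho_n=\frac12 .$$
Its spectral density with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$ is therefore
$$f(\lambda)=\sum_{n\ge1}\rho_n|1-e^{in\lambda}|^2\ge\rho_1|1-e^{i\lambda}|^2.\tag{8}$$

**Theorem 3.** *Let $H<1/2$, $0<\varepsilon<1/2$ and $0<\zeta\le\min(H,(1-2H)/4)$. There is a Gaussian process with stationary increments such that $0\le k^{2H}-\sigma_k^2\to0$ and the spectral density of the increments lies between $(1-\varepsilon)f$ and $(1+\varepsilon)f$. For each $K$, there is a sequence $b\to\infty$ along which, on this process,*

*(a) every $K$-mode sampler has $\log V\ge(\zeta(1-2H-2\zeta)-o(1))\log^2b/\log(K+1)$;*

*(b) every $K$-tilt sampler has $\log V\ge b^{2-4H-4\zeta}$.*

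The variances are regularly varying, so TBS remains polynomially efficient by Theorem 1 of Blanchet and Li (2010).

*Proof.* Let $d_k\ge0$ satisfy $\sum_{k\ge1}d_k\le\varepsilon\rho_1$. By (8),
$$\tilde f(\lambda)=f(\lambda)+|1-e^{i\lambda}|^2\sum_{k\ge1}d_k\cos k\lambda$$
is a spectral density in the required range. Orthogonality of the cosines shows that the partial sums have variance $\sigma_k^2=k^{2H}-d_k$. Moreover,
$$\operatorname{Var}\sum_jy_jX_j\ge\frac{\rho_1}2\int\Big|\sum_jy_j(e^{ij\lambda}-1)\Big|^2\frac{d\lambda}{2\pi}\ge\frac{\rho_1}2|y|^2.\tag{9}$$

We now choose the $d_k$. Let $K_n\le n$ take every positive integer value infinitely often. For $n\ge n_0$, put $b=2^n$, $K=K_n$ and $\tau_0=\lceil t_*\rceil$. Let $m$ be the largest integer with $(m+1)(K+1)^m\le b^\zeta$. Assign the strings $\omega\in\{0,\dots,K\}^m$ bijectively to the times $\tau=\tau_0+(m+1)r$, $1\le r\le(K+1)^m$, and set
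$$d_\tau=0,\qquad d_{\tau-j}=b^{-2\zeta}\omega_j\quad(1\le j\le m).$$
All other $d_k$ are zero. For large $n_0$, different $n$ use disjoint lags, and $\sum_kd_k\le\sum_{n\ge n_0}n2^{-n\zeta}\le\varepsilon\rho_1$.

Fix $K$ and consider the $n$ with $K_n=K$. Let $A=(\ell_{jk})_{j,k\le m}$ and $\theta_\tau=(b+\tau)/\tau^{2H}\asymp b^{1-2H}$. For the time $\tau$ assigned to $\omega$,
$$(a^\tau_1,\dots,a_m^\tau)^\top=\theta_\tau A^{-1}y,\qquad y_j=\operatorname{Cov}(X_\tau,X_j)=\tfrac12\big(\sigma_j^2+\tau^{2H}-(\tau-j)^{2H}+b^{-2\zeta}\omega_j\big).$$
Define the centers by the last expression for $y_j$ and the same formula, with $\tau_0$ in place of $\tau$. Since $A$ is lower triangular, the $j$th center depends only on $\omega_1,\dots,\omega_j$, so the centers label a tree. Since $\ell_{jj}\le\sigma_1\le1$, siblings are at least
$$D=\tfrac12\theta_{\tau_0}b^{-2\zeta}\asymp b^{1-2H-2\zeta}$$
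apart.

It remains to check condition (a) of Lemma 1. By (9), $\|A^{-1}\|=O(1)$. Replacing $\tau$ by $\tau_0$ changes each $\theta_\tau y_j$ by $O(mb^{\zeta-2H})$, so each center is within $o(1)$ of the corresponding $a_j^\tau$. The first $m$ coordinates of $a^\tau$ have norm $O(m^{3/2}b^{1-2H})=o(u)$. Finally, $|a^\tau|^2=g(\tau)^2=u^2+O(1)$, because $d_\tau=0$ and $\zeta\le H$.

Both claims now follow from Lemma 1 and (5), since $m\sim\zeta\log_{K+1}b$. □

## 5 Fractional Gaussian Noise

In this section the increments are exactly fractional Gaussian noise with $H<1/2$. No tree has been planted, but a fork arises just before overflow. The last innovation on the most likely path has size of order $b^{1-2H}$. A sampler that tilts by less undersamples this path. A sampler that tilts by the full amount undersamples paths that fall short and overflow one step later.

Define
$$\Gamma_H=2^{2H-1}-4^{2H-1}-\tfrac34H(1-2H)^2,\qquad s_H=\frac1{4\Gamma_H}.$$
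Then $1<s_H<\infty$ for all $H<1/2$, and $s_H<2$ for $H\le1/3$. To check this, write $x=1-2H$, so that $\Gamma_H=2^{-x}-4^{-x}-\frac38x^2(1-x)<\frac14$. On $[0,\frac12]$, the derivative of $2^{-x}-4^{-x}$ exceeds $0.2$ and that of $\frac38x^2(1-x)$ is at most $\frac18$. So $\Gamma_H$ increases in $x$ from zero on this interval, and it exceeds $0.135$ at $x=\frac13$. On $[\frac12,1]$ it is at least $0.207-\frac1{18}>\frac18$.

**Theorem 4.** *Let the increments be fractional Gaussian noise with $H<1/2$.*

*(a) For each $s>s_H$, there is $c>0$ such that every 1-tilt sampler has $\log V_s\ge cb^{2-4H}$ for all large $b$.*

*(b) Some 1-tilt sampler has $\log V=O(b^{2-4H}\log b)$.*

*In particular, for $H\le1/3$ the best 1-tilt sampler has $\log V=b^{2-4H+o(1)}$.*

We use two lemmas. The first controls the innovations.

**Lemma 3.** *For all $k\le n$ we have $0\le\ell_{nk}\le\ell_{kk}$. The sequence $v_k=\ell_{kk}^2$ is nonincreasing and lies in $[\frac12,1]$. With $\psi_k=\ell_{k+1,k}/\ell_{kk}$,*
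$$\liminf_{k\to\infty}v_k(v_k-\psi_k)\ge\Gamma_H .$$

*Proof.* The covariance matrix $C$ of $(\xi_1,\dots,\xi_n)$ has negative off-diagonal entries and nonnegative row sums $r_i$. Conditioning on the first coordinate replaces $C_{ij}$ by $C_{ij}-C_{i1}C_{1j}/C_{11}\le C_{ij}$, and replaces $r_i$ by $r_i-C_{i1}r_1/C_{11}\ge r_i$. By induction, the conditional covariance $C'$ given $\mathcal F_{k-1}$ satisfies
$$C'_{kj}\le-\rho_{j-k}\quad(j>k),\qquad\ell_{nk}\ell_{kk}=\sum_{j=k}^nC'_{kj}\ge0 .$$
This proves the first claim. Letting $n\to\infty$ gives $v_k=C'_{kk}\ge\frac12$. By stationarity, $v_k$ is nonincreasing from $v_1=1$.

Next we bound $R_k=\operatorname{Var}\mathbb E(\xi_{k+1}\mid\mathcal F_{k-1})$. Let
$$\bar\rho_m=\sum_{n\ge m}\rho_n=\tfrac12\big(m^{2H}-(m-1)^{2H}\big)\ge Hm^{2H-1}.$$
For $y$ supported on $\{1,\dots,k-1\}$, summing over all pairs of integers gives
$$\operatorname{Var}\sum_iy_i\xi_i=\sum_{i<j}\rho_{j-i}(y_i-y_j)^2\ge\sum_{i<k}\bar\rho_{k-i}\,y_i^2 .$$
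The covariance of this combination with $\xi_{k+1}$ is $-\sum_iy_i\rho_{k+1-i}$. By Cauchy–Schwarz, $R_k\le\sum_{n\ge2}\rho_n^2/\bar\rho_{n-1}$.

Let $S$ have the triangular density on $[-1,1]$. For $n\ge2$,
$$\rho_n=H(1-2H)\,\mathbb E(n+S)^{2H-2},\qquad\mathbb E(n+S)^{-2}=\log\frac{n^2}{n^2-1}\le\frac1{n^2-1}.$$
Jensen's inequality gives $\rho_n\le H(1-2H)(n^2-1)^{H-1}$. Therefore
$$R_k\le H(1-2H)^2\sum_{n\ge2}\frac1{n^2-1}=\tfrac34H(1-2H)^2 .$$

Finally, put $\delta=-C'_{k,k+1}=v_k(1-\psi_k)\ge\rho_1$. Decomposing the variance of $\xi_{k+1}$ gives $1=v_{k+1}+\delta^2/v_k+R_k$. Since $v_{k+1}=v_k+o(1)$,
$$v_k(1-v_k)=\delta^2+v_kR_k+o(1).$$
In particular $\delta\le\frac12+o(1)$. Hence
$$v_k(v_k-\psi_k)=\delta-v_k(1-v_k)\ge\rho_1(1-\rho_1)-R_k-o(1).$$
As $\rho_1=1-2^{2H-1}$, the right side is at least $\Gamma_H-o(1)$. □

**Lemma 4.** *Let $\mu$ be a probability measure on $[0,B]$ with mean $\vartheta$. Let $p=2n$ for an integer $n\ge18B^2+2$. Then*
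$$r(z)=\frac{\big(\int\phi(z-a)^{2/p}\mu(da)\big)^p}{\phi(z-\vartheta)}$$
*has integral at most one.*

*Proof.* Translate so that $\vartheta=0$ and $|a|\le B$. Let $a_1,\dots,a_p$ be independent with law $\mu$ and variance $v$. Expanding the power and integrating over $z$ gives
$$\int r=\mathbb E\exp\Big\{2\Big(\frac1p\sum_ia_i\Big)^2-\frac1p\sum_ia_i^2\Big\}.$$
The exponent is the average over pairs $i\ne j$ of
$$h(a_i,a_j)=2(1-1/p)a_ia_j-(1-2/p)(a_i^2+a_j^2)/2 .$$
Following Hoeffding (1963), write it as an average over perfect matchings and apply Jensen's inequality. This yields $\int r\le(\mathbb Ee^{h/n})^n$, where $h=h(a_1,a_2)$.

We have $\mathbb Eh\le-v/2$ and $|h|\le\frac32(a_1^2+a_2^2)\le3B^2\le n$. So $\mathbb Eh^2\le9B^2v$, and
$$\mathbb Ee^{h/n}\le1-\frac v{2n}+\frac{9B^2v}{n^2}\le1.\qquad\square$$

*Proof of Theorem 4(a).* Let $\tau=\lceil t_*\rceil$, $v=v_\tau$ and $\psi=\psi_\tau$. Put $\theta=(b+\tau)/\tau^{2H}$ and $\Theta=\theta\sqrt v\asymp b^{1-2H}$. Write
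$$X_\tau=U+\sqrt v\,Z_\tau,\qquad X_{\tau+1}=U'+\psi\sqrt v\,Z_\tau+\sqrt{v_{\tau+1}}\,Z_{\tau+1},$$
where $U$ and $U'$ are $\mathcal F_{\tau-1}$-measurable. Then
$$\operatorname{Var}U=\tau^{2H}-v,\qquad\operatorname{Cov}(U,U')=\tau^{2H}-\tfrac12-v\psi+o(1).$$

We first bring the path to the fork. Let
$$E=\{|U-\theta\operatorname{Var}U|\le1,\ |U'-\theta\operatorname{Cov}(U,U')|\le1\}.$$
Tilting by $\theta U$ gives
$$\mathbb P(E)\ge e^{-\theta^2\operatorname{Var}U/2-\theta}\,\mathbb P(|U|\le1,|U'|\le1).$$
By the inequality of Šidák (1967) for centered Gaussian vectors, the last probability is at least $\mathbb P(|U|\le1)\mathbb P(|U'|\le1)\ge cb^{-2H}$. Also $\theta^2\operatorname{Var}U=u^2-\Theta^2+o(1)$. So (3) gives $\mathbb P(E)/\alpha(b)\ge e^{\Theta^2/2-o(\Theta^2)}$.

Let $\vartheta$ be the tilt at step $\tau$, and let $h_\tau(z)$ be the value of $h_\tau$ when $Z_\tau=z$. Tilted densities are positive, so $\mathbb E^{\mathbb Q}(\Lambda_{\tau-1}^s;E)\ge\mathbb P(E)^s$ by Jensen's inequality. By (4),
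$$V_s\ge e^{s\Theta^2/2-o(\Theta^2)}\inf_E\int\frac{\phi(z)^sh_\tau(z)^s}{\phi(z-\vartheta)^{s-1}}\,dz.\tag{10}$$

Next we choose the shortfall. Set $y=(1-\psi/(2v))/(1/s+\psi^2)$. Direct calculation gives
$$\Delta:=2y-\frac{y^2}s-\Big(\frac1{2v}+\psi y\Big)^2=\frac{v(v-\psi)-1/(4s)}{v^2(1/s+\psi^2)}.$$
Since $s>s_H$, Lemma 3 shows that $\Delta\ge\Delta_0$ for some constant $\Delta_0>0$ and all large $b$. Then $\Delta_0/2\le y\le s$. Put $t=\Delta_0/(4s)<y$. For each history in $E$, one of two cases occurs.

*Case 1: $\vartheta<(1-t)\Theta$.* Restrict the integral to $z\in[\Theta+2,\Theta+3]$. Since $U\ge b+\tau-\theta v-1$ and $2\sqrt v>1$, we have $X_\tau>b+\tau$ and $h_\tau(z)=1$. Also $z-\vartheta\ge t\Theta$. The integral times the prefactor in (10) is therefore at least
$$\exp\{((s-1)t^2/2-o(1))\Theta^2\}.$$

*Case 2: $\vartheta\ge(1-t)\Theta$.* Restrict the integral to $z\in[(1-y)\Theta-1,(1-y)\Theta]$. There
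$$U'+\psi\sqrt v\,z=b+\tau-\theta\big(\tfrac12+v\psi y+o(1)\big).$$
Considering overflow at $\tau+1$, we obtain $h_\tau(z)\ge\bar\Phi\big(\Theta(\frac1{2v}+\psi y+o(1))\big)$. Also $\vartheta-z\ge(y-t)\Theta$. The integral times the prefactor is thus at least $\exp\{(G-o(1))\Theta^2\}$, where
$$G=\frac s2\Big[1-(1-y)^2-\Big(\frac1{2v}+\psi y\Big)^2\Big]+\frac{s-1}2(y-t)^2\ge\frac{s\Delta}2-(s-1)yt\ge\frac{s\Delta_0}4 .$$

The error terms are uniform over $E$ and $\vartheta$. So (10) gives $\log V_s\ge c\Theta^2$. □

*Proof of Theorem 4(b).* Let $x^\tau=\lambda_\tau a^\tau/|a^\tau|$, where $\lambda_\tau=u^2/g(\tau)$ for $\tau<b$ and $\lambda_\tau=u$ for $\tau\ge b$. By Lemma 3, every entry $x_k^\tau=\lambda_\tau\ell_{\tau k}/\tau^H$ lies in $[0,B]$ with $B=O(b^{1-2H})$. Take $p=O(b^{2-4H})$ as in Lemma 4.

Run Algorithm 1 on these vectors, with three changes. The initial weights are $w(\tau)=1/(\tau(\tau+1))$, the update uses the power $2/p$, and $q_k$ is the tilt by the mean of $\mu_k$. Let $r_k$ be the function of Lemma 4 for $\mu_k$.

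On $\{T=\tau\}$ we have $2\langle x^\tau,z\rangle-|x^\tau|^2\ge I_\tau:=2\lambda_\tau g(\tau)-\lambda_\tau^2$. Identity (6), with $2/p$ in place of $1/p$, then gives
$$\prod_{k\le\tau}\frac{\phi(z_k)^2}{q_k(z_k)}\le e^{-I_\tau}\prod_{k\le\tau}\frac{\phi(z_k-x_k^\tau)^2}{q_k(z_k)}\le e^{-I_\tau}w(\tau)^{-p}\prod_{k\le\tau}r_k(z_k).$$
Integrate over $\{T=\tau\}$ and sum over $\tau$. Since the $r_k$ are subprobability kernels,
$$\mathbb E^{\mathbb Q}L^2\le\sup_\tau\,(\tau+1)^{2p}e^{-I_\tau}.$$
We always have $I_\tau\ge u^2$. For $\tau>b^2$, using $p=o(u^2)$,
$$I_\tau-u^2=2u(g(\tau)-u)\ge u\tau^{1-H}\ge2p\log(\tau+1).$$
The supremum is therefore at most $e^{-u^2+O(p\log b)}$, and (3) completes the proof. □

Since $b^{2-4H}\log b=o(u^2)$, the sampler in part (b) is weakly efficient. For $H\le1/3$, a single tilt per step can thus meet the usual logarithmic criterion, although it cannot be polynomially efficient.

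Two questions remain open here. The first is the optimal variance of 1-tilt samplers for fractional Gaussian noise when $s_H\ge2$. The second is whether a stationary input with $H\ge1/2$ can rule out polynomial efficiency for all $K$-mode samplers.
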